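# Exact Asymptotic Trade-off Between Accuracy and Inference Privacy in Multitask Networks with Semialgebraic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Agents in a multitask network estimate different parameters, or tasks, that are tied together by constraints. We determine the smallest asymptotic mean-square deviation compatible with lower bounds on the error with which each agent can infer private quantities from everything it ever observes. The optimum is over all protocols, including those that use encryption or a trusted center. We assume fixed tasks, linear regression data with Gaussian noise, non-colluding agents and strictly feasible privacy thresholds. The tasks have a continuous positive prior on a finite union of smooth semialgebraic sets, on which no task is locally constrained by itself. The answer is a convex program over random matrices $K$ dominated by the Fisher information $J$ that the other agents hold about an agent's task. Under any protocol, an agent can extract such a matrix by measuring its own accuracy in hindsight. Conversely, a suitable noise design lets it learn almost nothing else. No center is needed if three or more agents form a 2-connected graph with private links. Privacy costs no accuracy, whatever is to be protected, exactly when $J$ depends only on the agent's own task. For one connected constraint surface involving each of three or more scalar tasks, this holds for all agents only on hyperplanes and on ellipsoids matched to the noise.

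**Index Terms**—Multitask networks, inference privacy, nonlinear constraints, Cramér–Rao bound, secure computation.

## I. Introduction

When the tasks of different agents are related, cooperation improves each agent's estimate [1], [2]. It also exposes the tasks. Wang, Tay, Wei and Wang [3] posed the resulting design problem: minimize the network mean-square deviation (MSD), subject to a lower bound on the mean-square error with which a neighbor can infer each task. They considered linear constraints and white additive privacy noise. Their guarantee concerns a neighbor that uses one message, and they point out that a neighbor could also use its own estimates. In the applications that motivate the problem, such as electrical and pipeline networks, the constraints are often nonlinear.

Other work optimizes linear compression and additive noise in linear models [4], [5], bounds accuracy when the Fisher information about the raw data is limited [6], or studies a single release under a mean-square privacy criterion [7]. Secure computation [8] and encrypted estimation [9] take a different route and aim to hide everything except the outputs. What the outputs themselves disclose has been analyzed when the function to be computed is prescribed [10], [11]. In estimation, no function is prescribed. Any stream of sufficiently accurate estimates is acceptable, and the designer may choose the least revealing one. To our knowledge, the optimal trade-off over all such streams has not been determined.

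We determine it for semialgebraic constraints, that is, constraints given by polynomial equations and inequalities. The obstruction to privacy is the following. An agent eventually learns its own task, and therefore learns all its past errors. These errors tell it how much help it received. The help available depends on the tangent space of the constraint set, and so on the other agents' tasks. For example, let three agents estimate a power, a voltage and a current, related by $w_1=w_2w_3$. If the agent estimating the voltage attains the centralized Cramér–Rao bound, it eventually learns the current and the power exactly. Encryption cannot prevent this, because the agent uses only its own data and estimates.

Our main result, Theorem 1, says that this obstruction is the only one, under the assumptions in Section II. Let $F_\ell$ be the Fisher information per sample in agent $\ell$'s own data, and $J_\ell(w)$ the information that the other agents' data carry about its task. Up to arbitrarily small errors, an optimal protocol draws a random matrix $0\preceq K\preceq J_\ell(w)$, gives the agent normalized error $\mathbb E\operatorname{Tr}(F_\ell+K)^{-1}$, and discloses only $K$. For a known linear constraint, $J_\ell$ is constant, and the theorem reduces to the expected statement that secure computation removes the trade-off. Its content lies in curved constraints, and in linear constraints whose configuration is hidden.

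The lower bound combines the integration by parts behind the van Trees inequality [12] with Komlós' theorem [13]. Lower bounds on accumulated prediction errors in [14], [15] are related in spirit. The centralized benchmark is the constrained Cramér–Rao bound [16]. The final program is an information design problem in the sense of [17].

Section II gives the model and the main theorem, and Section III proves the lower bound. Section IV describes the strategy, which is analyzed in Section V. Section VI contains consequences and examples, and Section VII concludes. Two proofs are deferred to the supplementary material.

*Notations:* The symbol $\preceq$ is the positive semidefinite order, $A^+$ is the pseudoinverse, and TV is total variation distance. For a vector or matrix with one block per agent, the subscript $-\ell$ collects all blocks except the $\ell$-th. For a function $\phi$ of the tasks $w$, we write
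$$\operatorname{mmse}(\phi\mid Y)=\mathbb E\|\phi(w)-\mathbb E[\phi(w)\mid Y]\|^2 .$$

## II. Constrained Multitask Networks

There are $N\ge2$ agents. Agent $k$ has a task $w_k\in\mathbb R^{M_k}$ and observes, at times $i\geq1$, a regressor $u_k(i)$ and
$$d_k(i)=u_k^\top(i)w_k+v_k(i). \tag{1}$$
The vector $w=\operatorname{col}\{w_k\}\in\mathbb R^M$ is drawn once from a prior $\pi$ and then stays fixed.

**Assumption 1 (Data).** The regressors of agent $k$ are identically distributed, with finite $R_k=\mathbb E\,u_k(i)u_k^\top(i)\succ0$, and $v_k(i)\sim\mathcal N(0,\sigma_k^2)$ with $\sigma_k>0$. The vector $w$ and all regressors and noises are mutually independent.

We put $F_k=R_k/\sigma_k^2$ and $F=\operatorname{diag}\{F_k\}$.

**Assumption 2 (Constraints).** The vector $w$ lies in a finite disjoint union $\mathcal M$ of smooth embedded submanifolds of $\mathbb R^M$, called pieces. On each piece, $\pi$ has a continuous positive density with respect to surface measure, and $\mathbb E\|w\|^2<\infty$. For every $w\in\mathcal M$ and every $\ell$, the map $h\mapsto h_\ell$ sends the tangent space $T_w$ of the piece containing $w$ onto $\mathbb R^{M_\ell}$.

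The last condition says that the constraints do not locally restrict any one task by itself.

**Assumption 3 (Semialgebraic pieces).** Each piece is a semialgebraic set.

The pieces may have different dimensions. Thus the model also covers linear constraints with a hidden configuration, such as the positions of switches.

A *protocol* consists of a random seed independent of the tasks and data, estimates $\hat w_\ell(n)$, and *views* $V_\ell$. The estimate $\hat w_\ell(n)$ is any measurable function of the seed and of all agents' data up to time $n$. The view $V_\ell$ is everything agent $\ell$ ever observes. It is any measurable function of the seed and the data that determines agent $\ell$'s own data and own estimates. Agents follow the protocol and do not collude.

Fix finitely many vector-valued *private quantities* $\phi_k\in L^2(\pi)$ and thresholds $\delta_{k\ell}\ge0$. We study
$$m^*=\inf_{\text{protocols}}\ \limsup_{n\to\infty}\frac nN\sum_{\ell=1}^N\mathbb E\|\hat w_\ell(n)-w_\ell\|^2
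\quad\text{s.t.}\quad \operatorname{mmse}(\phi_k\mid V_\ell)\ge\delta_{k\ell}\ \text{ for all }k,\ell. \tag{2}$$

*Remark 1:* The choice $\phi_k=w_k$ gives the privacy criterion of [3], with the whole view in place of one message. We scale the MSD by $n$ because its optimal order for fixed tasks is $1/n$.

*Remark 2:* Agent $\ell$'s own data determine $w_\ell$ almost surely (a.s.). Hence (2) is infeasible if $\delta_{k\ell}>\operatorname{mmse}(\phi_k\mid w_\ell)$. We call the thresholds *strictly feasible* if each $\delta_{k\ell}$ is zero or strictly smaller than this ceiling.

Define the *extrinsic information* $J_\ell(w)\succeq0$ by
$$x^\top J_\ell(w)x=\min\{h_{-\ell}^\top F_{-\ell}h_{-\ell}: h\in T_w,\ h_\ell=x\}. \tag{3}$$
Write $T_w=\ker[D_\ell,\ D_{-\ell}]$ with linearly independent rows. By Assumption 2, $D_{-\ell}$ has full row rank, and
$$J_\ell(w)=D_\ell^\top S^{-1}D_\ell,\qquad S=D_{-\ell}F_{-\ell}^{-1}D_{-\ell}^\top . \tag{4}$$
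On a full-dimensional piece, $J_\ell=0$. The centralized Cramér–Rao matrix for $w_\ell$ is $(F_\ell+J_\ell(w))^{-1}$.

A *design* for agent $\ell$ is a random symmetric matrix $K$, jointly distributed with $w\sim\pi$, such that $0\preceq K\preceq J_\ell(w)$ a.s. Let
$$m_\ell=\inf\big\{\mathbb E\operatorname{Tr}(F_\ell+K)^{-1}: K\text{ a design},\ \operatorname{mmse}(\phi_k\mid w_\ell,K)\ge\delta_{k\ell}\text{ for all }k\big\}. \tag{5}$$
This is a convex program in the law of $(w,K)$, since the objective is linear and the mmse is concave in that law. It involves neither time nor protocols.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and the thresholds are strictly feasible. Then*
$$m^*=\frac1N\sum_{\ell=1}^N m_\ell , \tag{6}$$
*and the value is the same with $\liminf$ in (2). Suppose also that $N\ge3$ and the agents are joined by private links forming a 2-connected graph. Then the value is unchanged if we allow only protocols without a center, in which neighbors exchange finitely many bits at each time instant.*

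We will use two continuity properties.

**Lemma 1.** *(a) For any $Y$, $\big|\sqrt{\operatorname{mmse}(\phi\mid Y)}-\sqrt{\operatorname{mmse}(\phi'\mid Y)}\big|\le\|\phi-\phi'\|_{L^2(\pi)}$. (b) If $\|\phi\|\le B$, changing the law of $(w,Y)$ by $\eta$ in TV changes $\operatorname{mmse}(\phi\mid Y)$ by at most $4B^2\eta$. Consequently, for fixed $\phi\in L^2(\pi)$, the mmse is uniformly continuous in TV over pairs with $w\sim\pi$.*

*Proof:* The square root of the mmse is the $L^2$ distance to a subspace, which gives (a). In (b), estimators may be taken bounded by $B$, so the loss lies in $[0,4B^2]$. The last claim follows by truncation. ∎

## III. Privacy Leakage Through Accuracy

The next result does not depend on the privacy criterion. It applies even to a protocol that is accurate only along a sparse sequence of times.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. For every protocol and every agent $\ell$, there is a design $K$ that is a function of $V_\ell$ and satisfies*
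$$\liminf_{n\to\infty}n\,\mathbb E\|\hat w_\ell(n)-w_\ell\|^2\ \ge\ \mathbb E\operatorname{Tr}(F_\ell+K)^{-1}. \tag{7}$$

*Proof:* Let $m$ be the left side. If $m=\infty$, take $K=0$. Otherwise, put
$$e_n=\sqrt n\,(\hat w_\ell(n)-w_\ell),\qquad Z_n=\operatorname{col}\Big\{\frac1{\sigma_k^2\sqrt n}\sum_{i\le n}u_k(i)v_k(i)\Big\}_{k=1}^N ,$$
and pass to a subsequence along which $\mathbb E\|e_n\|^2\to m$.

Komlós' theorem [13] states that an $L^1$-bounded sequence has a subsequence whose Cesàro means, and those of all its further subsequences, converge a.s. to one integrable limit. We may therefore assume that the Cesàro means of $e_ne_n^\top$, $e_nZ_n^\top$ and $Z_nZ_n^\top$ converge a.s. to matrices $\Lambda$, $C$ and $\Phi$. By positivity and Fatou's lemma,
$$\begin{bmatrix}\Lambda&C\\C^\top&\Phi\end{bmatrix}\succeq0,\qquad \mathbb E\operatorname{Tr}\Lambda\le m. \tag{8}$$

We have $Z_n\Rightarrow\mathcal N(0,F)$ and $\mathbb E\|Z_n\|^2=\operatorname{Tr}F$, so $\|Z_n\|^2$ is uniformly integrable. By the Cauchy–Schwarz inequality, so is $e_nZ_n^\top$. The limits $C$ and $\Phi$ thus also hold in $L^1$.

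Write $C=[C_\ell,\ C_{-\ell}]$. The view determines $w_\ell$, and hence $e_n$ and the $\ell$-th block of $Z_n$. Therefore **$\Lambda$ and $C_\ell$ are functions of $V_\ell$.**

*Step 1: $\Phi=F$.* Let $\chi$ be a bounded function of $w$, the seed and the data up to a fixed time $n_0$. The terms of $Z_n$ after time $n_0$ are independent of $\chi$, and the earlier terms tend to zero in $L^2$. Hence $\mathbb E[\chi Z_nZ_n^\top]\to\mathbb E[\chi]F$, so that $\mathbb E[\chi(\Phi-F)]=0$. As $n_0$ and $\chi$ are arbitrary, $\Phi=F$ a.s.

*Step 2: an identity for $C$.* Take a chart $\theta\mapsto w(\theta)$ of a piece, a smooth compactly supported function $\varphi(\theta)$, and a coordinate derivative $\partial$. Let $\chi$ now be a bounded function of the seed and the data up to time $n_0\le n$.

The likelihood $p_\theta$ of the first $n$ samples satisfies $\partial p_\theta=p_\theta\sqrt n\,Z_n^\top\partial w$. For fixed data and seed, the integral over $\theta$ of
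$$\partial\big[\varphi(\theta)\,(\hat w_\ell(n)-w_\ell(\theta))\,p_\theta\big]$$
is zero. Multiply by $\chi$ and integrate over the data and seed to get
$$\int\varphi\,\mathbb E_\theta\big[\chi\,(e_nZ_n^\top\partial w-\partial w_\ell)\big]d\theta=-\frac1{\sqrt n}\int\partial\varphi\;\mathbb E_\theta[\chi e_n]\,d\theta . \tag{9}$$
On the support of $\varphi$, Lebesgue measure is at most a constant multiple of the prior. This justifies Fubini's theorem and shows that the right side tends to zero.

Taking Cesàro limits gives $\int\varphi\,\mathbb E_\theta[\chi(C\,\partial w-\partial w_\ell)]d\theta=0$. This holds for all $\varphi$, $\chi$ and $n_0$, and countably many charts cover $\mathcal M$. Hence, a.s.,
$$Ch=h_\ell\qquad\text{for all }h\in T_w. \tag{10}$$

*Step 3: construction of $K$.* Define the following functions of the view:
$$H=I-C_\ell,\qquad \Theta=\Lambda-C_\ell F_\ell^{-1}C_\ell^\top,\qquad K=H^\top\Theta^+H .$$
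The Schur complement in (8) gives $\Theta\succeq C_{-\ell}F_{-\ell}^{-1}C_{-\ell}^\top$. By (10), $Hh_\ell=C_{-\ell}h_{-\ell}$ for $h\in T_w$. Apply the Cauchy–Schwarz inequality with the minimizer $h$ in (3). For all vectors $a$ and $x$,
$$(a^\top Hx)^2\le(a^\top\Theta a)\,(x^\top J_\ell(w)x). \tag{11}$$
In particular, the range of $H$ lies in that of $\Theta$. Taking $a=\Theta^+Hx$ in (11) yields $x^\top Kx\le x^\top J_\ell(w)x$, so $K$ is a design.

Finally, for all $a$ and $x$,
$$\begin{aligned}a^\top x&=a^\top C_\ell x+a^\top Hx\\
&\le\sqrt{a^\top C_\ell F_\ell^{-1}C_\ell^\top a}\,\sqrt{x^\top F_\ell x}+\sqrt{a^\top\Theta a}\,\sqrt{x^\top Kx}\\
&\le\sqrt{a^\top\Lambda a}\,\sqrt{x^\top(F_\ell+K)x}.\end{aligned}$$
The choice $x=(F_\ell+K)^{-1}a$ shows that $(F_\ell+K)^{-1}\preceq\Lambda$. Together with (8), this proves (7). ∎

## IV. Privacy-Preserving Strategy

We first allow a trusted center that sees all the data. It serves each agent separately, using independent randomness, so we fix $\ell$.

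### A. Regular Designs

The center does not know $w$. If $J_\ell(w)$ is singular, its range may move with $w$, and $K$ must lie in that range exactly. We therefore cannot simply round $K$ to finitely many values. Instead, we use designs that the center can learn quickly.

**Definition 1.** A design is *regular* if $K=\kappa(w,U)$, where $\kappa$ is measurable and the label $U=(c,s)$ consists of an index $c$ from a countable set and a Euclidean vector $s$, subject to two conditions.

1. Given $w$, the label has a density $q(u\mid w)$ with respect to a fixed $\sigma$-finite measure.
2. Each $c$ specifies a nonempty relatively open subset $O_c$ of one piece, and $w\in O_c$ a.s. For each label $u=(c,s)$, the map $\kappa(\cdot,u)$ is smooth on $O_c$ and satisfies $0\preceq\kappa(\cdot,u)\preceq J_\ell(\cdot)$ there.

**Lemma 2.** *Suppose that Assumptions 1–3 hold. For every design $K$ and every $\eta>0$, there is a regular design $K'$ such that*
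$$\mathbb E\operatorname{Tr}(F_\ell+K')^{-1}\le\mathbb E\operatorname{Tr}(F_\ell+K)^{-1}+\eta$$
*and $\operatorname{mmse}(\phi_k\mid w_\ell,K')\ge\operatorname{mmse}(\phi_k\mid w_\ell,K)-\eta$ for all $k$.*

*Proof:* See Section 1 of the supplementary material. ∎

This is the only step that uses Assumption 3.

### B. Local Estimates

Truncating the regressors and applying Hoeffding's inequality entrywise shows that, for each $\gamma>0$,
$$\mathbb P\Big(\sum_{i\le n}u_k(i)u_k^\top(i)\not\succeq(1-\gamma)nR_k\Big)\ \text{ decays exponentially in }n. \tag{12}$$
Let $x_k(n)$ be agent $k$'s least-squares estimate from its first $n$ samples if this sum is $\succeq nR_k/2$, and let it be zero otherwise. Write $x(n)=\operatorname{col}\{x_k(n)\}$.

The law of the iterated logarithm gives $\|x(n)-w\|=O(n^{-1/2}\log n)$ a.s. The central limit theorem shows that $\sqrt n\,(w_\ell-x_\ell(n))$ is asymptotically $\mathcal N(0,F_\ell^{-1})$ and independent of $w$.

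Moreover, $n\|x_\ell(n)-w_\ell\|^2$ is uniformly integrable. Indeed, when least squares is used, the error is conditionally Gaussian with covariance at most $2F_\ell^{-1}/n$. The remaining event contributes $o(1)$ in $L^1$ by (12).

### C. Exchange and Combination

The strategy has parameters $\epsilon>0$, $\beta>0$ and $j_0\geq2$. Put $n_j=j^6$. Block $j$ consists of the $b_j=n_j-n_{j-1}$ times in $(n_{j-1},n_j]$. Let $y_j=x_\ell(n_{j-1})$, which agent $\ell$ can compute itself.

**1) Label.** At time $n_{j_0-1}$, the center draws $U=(c,s)$ from the density
$$u\mapsto\mathbb E\big[q(u\mid w)\mid\text{data up to time }n_{j_0-1}\big].$$

**2) Linearization.** For $j\ge j_0$, the center picks $\bar w_j\in O_c$ whose distance from $x(n_{j-1})$ is within $1/n_j$ of the infimum. It sets
$$K_j=\kappa(\bar w_j,U),\qquad A_j=-K_jJ_\ell^+D_\ell^\top S^{-1}D_{-\ell},$$
with the matrices of (4) evaluated at $\bar w_j$. On a full-dimensional piece, $A_j=0$. Since $0\preceq K_j\preceq J_\ell(\bar w_j)$,
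$$A_jh_{-\ell}=K_jh_\ell\quad(h\in T_{\bar w_j}),\qquad A_jF_{-\ell}^{-1}A_j^\top=K_jJ_\ell^+K_j\preceq K_j. \tag{13}$$

**3) Exchange.** Let $\xi_j$ be the least-squares estimate of $w_{-\ell}$ from block $j$ alone, and let
$$\hat F_j=\operatorname{diag}\Big\{\sigma_k^{-2}\sum_{i\in\text{block }j}u_k(i)u_k^\top(i)\Big\}_{k\ne\ell}.$$
At time $n_j$, the center sends agent $\ell$ the pair
$$G_j=K_j+j^{-1}\Xi_j,\qquad z_j=A_j(\xi_j-\bar w_{j,-\ell})+K_j(\bar w_{j,\ell}-y_j)+\nu_j . \tag{14}$$
Here $\Xi_j$ has fresh independent standard normal entries. The privacy noise $\nu_j$ is a fresh centered Gaussian vector with covariance
$$b_j^{-1}(K_j+\epsilon I)-A_j\hat F_j^{-1}A_j^\top .$$
If this matrix is undefined or not positive semidefinite, the center sets $z_j=0$. The noise is chosen so that the covariance of $z_j$ depends on the constraint only through $K_j$.

**4) Combination.** For $n_j\le n<n_{j+1}$ with $j\geq j_0$, the agent outputs
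$$\begin{aligned}\hat w_\ell(n)&=y_{j+1}+\operatorname{clip}_{\beta/\sqrt{n_j}}\big((F_\ell+G_j)^+\bar z_j\big),\\ \bar z_j&=\frac1{n_j}\sum_{i=j_0}^jb_i\big[z_i+G_j(y_i-y_{j+1})\big],\end{aligned} \tag{15}$$
where $\operatorname{clip}_r$ is the projection onto the ball of radius $r$. Before time $n_{j_0}$, it outputs $x_\ell(n)$.

## V. Performance Analysis

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Let $K$ be a regular design and $\eta>0$. The parameters of the strategy can be chosen so that the following hold.*

*(a) The law of $(w,V_\ell)$ is within $\eta$ in TV of the law of $(w,V^\circ)$, where $V^\circ$ is generated from $(w_\ell,K)$ and independent randomness.*

*(b) $\limsup_n n\,\mathbb E\|\hat w_\ell(n)-w_\ell\|^2\le\mathbb E\operatorname{Tr}(F_\ell+K)^{-1}+\eta$.*

We prove the two parts in the next two subsections.

### A. Privacy-Preserving Performance

Compare the center's label with one drawn from $q(\cdot\mid w)$, independently of the data given $w$. The two joint laws of tasks, data and label are at TV distance
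$$\frac12\int\mathbb E\,\Big|q(u\mid w)-\mathbb E\big[q(u\mid w)\mid\text{data up to time }n_{j_0-1}\big]\Big|\,du ,$$
where $du$ is the measure in Definition 1. The data determine $w$, so the integrand tends to zero as $j_0\to\infty$ by martingale convergence. It is dominated by the integrable function $2\,\mathbb E\,q(u\mid w)$. Outside an event of vanishing probability, we may thus take $U$ to be drawn from $q(\cdot\mid w)$. We do so, and put $K=\kappa(w,U)$.

Define ideal messages
$$G_j^\circ=K+j^{-1}\Xi_j^\circ,\qquad z_j^\circ=K(w_\ell-y_j)+b_j^{-1/2}(K+\epsilon I)^{1/2}\zeta_j, \tag{16}$$
where $\Xi_j^\circ$ and $\zeta_j$ have fresh independent standard normal entries. Let $V^\circ$ consist of agent $\ell$'s data and these messages. It has the form required in (a).

Put $r_j=j^{-3}\log j$. The $O(\cdot)$ bounds below hold a.s., with random constants. By the choice of $\bar w_j$ and the smoothness of $\kappa$,
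$$\|\bar w_j-w\|+\|y_j-w_\ell\|+\|K_j-K\|=O(r_j). \tag{17}$$
Since the piece is smooth, $w-\bar w_j$ is within $O(r_j^2)$ of $T_{\bar w_j}$. By (13), the matrices $A_j$ are bounded.

By (12) and the Borel–Cantelli lemma, a.s. for every $\gamma>0$ we have $\hat F_j\succeq(1-\gamma)b_jF_{-\ell}$ for all large $j$. Together with (13), this shows that the covariance prescribed for $\nu_j$ is positive semidefinite for all large $j$.

Let $\mathcal F_{j-1}$ be generated by $w$, $U$, all regressors, all of agent $\ell$'s data, the other agents' data up to time $n_{j-1}$, and the earlier real and ideal messages. Given $\mathcal F_{j-1}$, we have $\xi_j\sim\mathcal N(w_{-\ell},\hat F_j^{-1})$. For all large $j$, the vector $z_j$ is therefore conditionally Gaussian, with covariance $b_j^{-1}(K_j+\epsilon I)$. By (13) and (17), its conditional mean is
$$\begin{aligned}A_j(w_{-\ell}-\bar w_{j,-\ell})+K_j(\bar w_{j,\ell}-y_j)&=K_j(w_\ell-y_j)+O(r_j^2)\\&=K(w_\ell-y_j)+O(r_j^2).\end{aligned}$$

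Let $\tau_j$ be the TV distance between the conditional laws of (14) and (16). Comparing Gaussian means and covariances gives
$$\tau_j=O\big(jr_j+\sqrt{b_j}\,r_j^2+r_j\big)=O(j^{-2}\log j).$$
Thus $\sum_j\tau_j<\infty$ a.s. The variables $\tau_j$ are $\mathcal F_{j-1}$-measurable and do not depend on $j_0$.

Couple the real and ideal messages maximally at each step, given $\mathcal F_{j-1}$. For any $\gamma>0$, the probability that they ever differ is at most
$$\mathbb P\Big(\sum_{j\ge j_0}\tau_j>\gamma\Big)+\sum_{j\ge j_0}\mathbb E\Big[\tau_j\,\mathbf 1\Big\{\sum_{i=j_0}^j\tau_i\le\gamma\Big\}\Big]\le\mathbb P\Big(\sum_{j\ge j_0}\tau_j>\gamma\Big)+\gamma .$$
For fixed $\epsilon$, the probability of any disagreement therefore tends to zero as $j_0\to\infty$. This proves (a).

### B. Mean-Square Performance

First evaluate (15) with the ideal messages. The bracket in its $i$-th summand equals
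$$K(w_\ell-y_{j+1})+b_i^{-1/2}(K+\epsilon I)^{1/2}\zeta_i+(G_j^\circ-K)(y_i-y_{j+1}).$$
By (17), $n_j^{-1}\sum_ib_i\|y_i-y_{j+1}\|=O(r_j)$. The last term therefore contributes $O(j^{-4}\log j)=o(n_j^{-1/2})$ to $\bar z_j$ in probability. Also, $G_j^\circ\to K$ in probability and $n_{j+1}/n_j\to1$. Hence
$$\sqrt n\,(\hat w_\ell(n)-w_\ell)\ \Rightarrow\ -a+\operatorname{clip}_\beta\Big((F_\ell+K)^{-1}\big(Ka+(K+\epsilon I)^{1/2}\zeta\big)\Big), \tag{18}$$
where $a\sim\mathcal N(0,F_\ell^{-1})$, $\zeta\sim\mathcal N(0,I)$ and $K$ are independent.

For any messages, real or ideal, clipping gives
$$n_j\|\hat w_\ell(n)-w_\ell\|^2\le2n_j\|y_{j+1}-w_\ell\|^2+2\beta^2 . \tag{19}$$
The right side is uniformly integrable and does not depend on $j_0$. The second moments in (18) therefore converge.

Without clipping, the limit in (18) is $(F_\ell+K)^{-1}\big((K+\epsilon I)^{1/2}\zeta-F_\ell a\big)$. Its second moment is
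$$\mathbb E\operatorname{Tr}\big[(F_\ell+K)^{-1}+\epsilon(F_\ell+K)^{-2}\big]\le\mathbb E\operatorname{Tr}(F_\ell+K)^{-1}+\epsilon\operatorname{Tr}F_\ell^{-2}.$$

Choose $\epsilon$ small. Then choose $\beta$ so large that clipping changes this moment by at most $\eta/3$, which is possible by dominated convergence. Finally, choose $j_0$ large. By (19), the event that the real and ideal messages differ then contributes at most $\eta/3$, uniformly in $n\ge n_{j_0}$. This proves (b) and finishes the proof of Theorem 3. ∎

### C. Distributed Implementation and Proof of Theorem 1

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, $N\ge3$, and the agents are joined by private links forming a 2-connected graph. Given a regular design for each agent, the conclusions of Theorem 3 hold for all agents under a protocol with no center, in which neighbors exchange finitely many bits at each time instant.*

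*Proof:* See Section 2 of the supplementary material. ∎

*Proof of Theorem 1:* Take a feasible protocol, and let $K$ be given by Theorem 2 for agent $\ell$. Since $(w_\ell,K)$ is a function of $V_\ell$,
$$\operatorname{mmse}(\phi_k\mid w_\ell,K)\ge\operatorname{mmse}(\phi_k\mid V_\ell)\ge\delta_{k\ell}.$$
So $K$ is feasible in (5). Summing (7) over $\ell$ gives the lower bound in (6), even with $\liminf$.

Conversely, let $K$ be feasible in (5), and replace it by zero with independent probability $p>0$. This raises the objective by at most $p\operatorname{Tr}F_\ell^{-1}$. The new mmse is at least
$$(1-p)\delta_{k\ell}+p\operatorname{mmse}(\phi_k\mid w_\ell),$$
which exceeds $\delta_{k\ell}$ whenever $\delta_{k\ell}>0$.

By Lemma 2, a regular design keeps these strict inequalities at an arbitrarily small additional cost. Apply Theorem 3 or Proposition 1 to that design. Its ideal view $V^\circ$ is no more informative about $w$ than $w_\ell$ and the design matrix together. By Lemma 1, the real protocol is feasible when $\eta$ is small. Letting $p$ and the other errors tend to zero proves the upper bound. ∎

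## VI. Consequences and Examples

Assumptions 1–3 hold throughout this section.

### A. When Privacy Is Free

Let $m_\ell^{\rm c}=\mathbb E\operatorname{Tr}(F_\ell+J_\ell(w))^{-1}$ be the centralized benchmark. We say that privacy is *free* for agent $\ell$ if $m_\ell=m_\ell^{\rm c}$ for all private quantities and all strictly feasible thresholds.

**Corollary 1.** *(a) If a protocol has $\liminf_n n\,\mathbb E\|\hat w_\ell(n)-w_\ell\|^2=m_\ell^{\rm c}$, then $J_\ell(w)$ is a.s. a function of $V_\ell$. (b) Privacy is free for agent $\ell$ if and only if $J_\ell(w)$ is a.s. a function of $w_\ell$.*

*Proof:* For a design $K$, let $\Delta=(F_\ell+K)^{-1}-(F_\ell+J_\ell(w))^{-1}$. Then $0\preceq\Delta\preceq F_\ell^{-1}$. In (a), Theorem 2 gives a design determined by $V_\ell$ with $\mathbb E\operatorname{Tr}\Delta=0$, so $K=J_\ell(w)$.

In (b), sufficiency follows by taking $K=J_\ell(w)$. For necessity, let $\phi$ list the entries of $(F_\ell+J_\ell(w))^{-1}$. Estimating $\phi$ by $(F_\ell+K)^{-1}$ gives
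$$\operatorname{mmse}(\phi\mid w_\ell,K)\le\mathbb E\operatorname{Tr}\Delta^2\le\operatorname{Tr}(F_\ell^{-1})\,\mathbb E\operatorname{Tr}\Delta .$$
A threshold $\delta$ for $\phi$ thus forces $m_\ell\ge m_\ell^{\rm c}+\delta/\operatorname{Tr}F_\ell^{-1}$. If $J_\ell(w)$ is not a function of $w_\ell$, some $\delta>0$ is strictly feasible. ∎

The condition in (b) is very restrictive.

**Proposition 2.** *Suppose that there are $N\ge3$ scalar tasks and that $\mathcal M$ is a connected hypersurface whose normal vector never has a zero entry. Privacy is free for every agent if and only if $\mathcal M$ lies in a hyperplane or in an ellipsoid $\sum_kF_k(w_k-c_k)^2=r^2$.*

*Proof:* Rescale the coordinates so that $F=I$. Let $g$ be the unit normal with $g_1>0$. Each entry of $g$ has constant sign, and (4) gives $J_\ell=g_\ell^2/(1-g_\ell^2)$. By Corollary 1, privacy is free for every agent exactly when each $g_\ell$ is a.s. a function of $w_\ell$. This holds on hyperplanes and spheres.

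Conversely, suppose that it holds. Any $N-1$ of the tasks are local coordinates on $\mathcal M$. By continuity, locally $g_\ell=f_\ell(w_\ell)$ with $f_\ell$ smooth. Differentiating $\|g\|^2=1$ gives
$$\sum_\ell g_\ell f_\ell'(w_\ell)h_\ell=0\qquad\text{whenever }g^\top h=0 .$$
Thus the vector with entries $g_\ell f'_\ell$ is parallel to $g$, and all the $f_\ell'(w_\ell)$ have a common value $\lambda$.

Since $w_1$ and $w_2$ vary independently, $\lambda$ is locally constant. Hence $\lambda$ and $g-\lambda w$ are constant on $\mathcal M$. This describes a hyperplane if $\lambda=0$ and a sphere otherwise. ∎

### B. An Electrical Constraint

Let $w_1=w_2w_3$, where the voltage $w_2$ and the current $w_3$ are positive and independent, and let $F=I$. Then (4) gives
$$J_2(w)=\frac{w_3^2}{1+w_2^2}.$$
Without cooperation, agent 2 learns nothing about $w_3$. By Corollary 1(a), every protocol that gives it centralized accuracy lets it recover $w_3$, and hence $w_1$, exactly.

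### C. A Trade-off Curve in Closed Form

Let $N=2$ and $F=I$. Take $w_1\sim\mathcal N(0,I_2)$ and $w_2=w_1+g$, where $g=(\cos\theta,\sin\theta)^\top$ and $\theta$ is independent and uniform on $(-\pi/2,\pi/2)$. We protect $w_2$ from agent 1.

Here $J_1=gg^\top$, so every design has the form $K=t\,gg^\top$ with $0\le t\le1$. Any $t>0$ discloses $w_2$. Put $p=\mathbb P(t>0)$, and assume $p<1$. The objective in (5) is at least $2-p/2$. Moreover,
$$\mathbb E[\cos\theta;\ t=0]\ge\frac2\pi\Big(1-\sin\frac{p\pi}2\Big).$$
Estimating $g$ by its conditional mean on $\{t=0\}$ therefore gives
$$\operatorname{mmse}(w_2\mid w_1,K)\le\delta(p):=1-p-\frac{4\big(1-\sin(p\pi/2)\big)^2}{\pi^2(1-p)} .$$

Both bounds are attained by $t=\mathbf 1\{|\theta|<p\pi/2\}$. These designs disclose strictly more as $p$ grows, so $\delta(p)$ is strictly decreasing. For $0<p<1$, the optimal normalized error of agent 1 at threshold $\delta(p)$ is thus exactly $2-p/2$.

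## VII. Conclusion

Under Assumptions 1–3 and strict feasibility, the asymptotic trade-off between network MSD and inference privacy is the value of the convex program (5), averaged over the agents. An agent's accuracy always discloses a lower bound on its extrinsic information, and a protocol can prevent essentially any further disclosure.

The results concern infinite lifetimes, and we give no rate at which the leakage accumulates. The strategy establishes the limit but is not designed to be computationally efficient. Finite horizons, colluding agents and drifting tasks are not covered.

## Supplementary Material

### 1. Proof of Lemma 2

We hide the true task vector in a list of candidates that all admit the same matrix $K$, and then smooth the law of the list. Bounded continuous functions are dense in $L^2(\pi)$. By Lemma 1(a), we may assume that every $\phi_k$ is bounded and continuous.

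*Step 1: the list.* Given $(w_\ell,K)$, draw $w^1,\dots,w^L$ independently from the conditional law of $w$. Each $w^i$ has law $\pi$. The tuple $t=(K,w^1,\dots,w^L)$ lies a.s. in
$$\mathcal T=\big\{(K,w^1,\dots,w^L): w^i\in\mathcal M,\ w^i_\ell=w^1_\ell,\ 0\preceq K\preceq J_\ell(w^i)\text{ for all }i\big\}.$$
Tangent spaces of a smooth semialgebraic set depend semialgebraically on the point. Hence $J_\ell$ and $\mathcal T$ are semialgebraic. Write $f_i(t)=w^i$, and write $K(t)$ for the first component of $t$.

Every semialgebraic set is a finite disjoint union of analytic semialgebraic submanifolds, called cells, each diffeomorphic to some $\mathbb R^a$ [18, Sec. 2.9]. We can arrange that, on each cell of $\mathcal T$, every $f_i$ takes values in a single piece and has constant rank. To do so, first split $\mathcal T$ according to the pieces. On a cell, the set where some $f_i$ has less than its maximal rank is semialgebraic and of lower dimension. Decompose this set and its complement into cells, and repeat on the cells of lower dimension.

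If $f_i$ is not a submersion on a cell, the image of that cell is $\pi$-null. Since $f_i(t)\sim\pi$, the cell has probability zero. We discard all such cells.

*Step 2: smoothing.* Identify each remaining cell with $\mathbb R^a$. Put $t_\sigma=t+\sigma g$ within the cell containing $t$, where $g$ is an independent standard Gaussian vector. Then $t_\sigma\in\mathcal T$, its law has a density on each cell, and $t_\sigma\to t$ as $\sigma\to0$. We claim that
$$\text{the law of }f_i(t_\sigma)\text{ tends to }\pi\text{ in TV}. \tag{20}$$

Fix a countable atlas of the pieces, and express $f=f_i$ in the first chart that contains $f(t)$. For fixed $t$, the law of $(f(t+\sigma g)-f(t))/\sigma$ tends in TV to $\mathcal N(0,\Gamma(t))$, where
$$\Gamma(t)=Df(t)Df(t)^\top\succ0 .$$
To see this, complete the submersion $f$ to a local diffeomorphism. The change-of-variables formula gives pointwise convergence of the densities for the completed map, and Scheffé's lemma applies. The probability of leaving the local neighborhood tends to zero.

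Given $\gamma>0$, choose a measurable, countably valued $\Gamma'(t)\succ0$ such that $\mathcal N(0,\Gamma'(t))$ is within $\gamma$ of $\mathcal N(0,\Gamma(t))$ in TV. By dominated convergence, the law of $f(t_\sigma)$ is within $\gamma+o(1)$ of that of $f(t)+\sigma\Gamma'(t)^{1/2}g'$, with $g'$ an independent standard Gaussian vector.

Consider an event on which the cell, the chart and $\Gamma'$ are constant. The law of $f(t)$ restricted to this event is dominated by $\pi$, so it has a density in the chart. The convolution of that density with $\mathcal N(0,\sigma^2\Gamma')$ converges to it in $L^1$. Summing over these countably many events and letting $\gamma\to0$ proves (20).

*Step 3: accuracy and privacy.* Let $I$ be independent and uniform on $\{1,\dots,L\}$. Put $w^\sigma=f_I(t_\sigma)$ and $K^\sigma=K(t_\sigma)$. By (20), the law $\pi_\sigma$ of $w^\sigma$ tends to $\pi$ in TV. By bounded convergence,
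$$\mathbb E\operatorname{Tr}(F_\ell+K^\sigma)^{-1}\to\mathbb E\operatorname{Tr}(F_\ell+K)^{-1}.$$

Both $w_\ell^\sigma$ and $K^\sigma$ are functions of $t_\sigma$. Given $t_\sigma$, the vector $w^\sigma$ is uniform on the list. The mmse of $\phi_k(w^\sigma)$ given $(w^\sigma_\ell,K^\sigma)$ is therefore at least
$$\mathbb E\,\frac1L\sum_{i=1}^L\Big\|\phi_k(f_i(t_\sigma))-\frac1L\sum_{i'=1}^L\phi_k(f_{i'}(t_\sigma))\Big\|^2 .$$
As $\sigma\to0$, this tends to $(1-1/L)\operatorname{mmse}(\phi_k\mid w_\ell,K)$, because the entries of the original list are conditionally independent and identically distributed.

*Step 4: regularity.* By the submersion theorem, for each $i$ the cells are covered by countably many charts $(w,s)\mapsto\Psi_c(w,s)$ with $f_i(\Psi_c(w,s))=w$. Here $w$ ranges over an open subset $O_c$ of a piece, and $s$ ranges over an open box, which may be a single point. The index $c$ includes $i$.

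Let $U=(c,s)$ record the first chart for $f_I$ that contains $t_\sigma$, and the coordinate $s$ of $t_\sigma$ in that chart. Put $\kappa(w,(c,s))=K(\Psi_c(w,s))$. This function is smooth in $w\in O_c$. It satisfies $0\preceq\kappa\preceq J_\ell(w)$, because $\Psi_c$ takes values in $\mathcal T$. Also, $K^\sigma=\kappa(w^\sigma,U)$.

Since $t_\sigma$ has a density on each cell, $U$ has a conditional density $q(u\mid w)$ given $w^\sigma=w$. The reference measure is counting measure in $c$ and Lebesgue measure in $s$. Where the density of $\pi_\sigma$ vanishes, use instead an extra label that names the piece containing $w$ and has $\kappa=0$.

Now draw $w\sim\pi$ and $U\sim q(\cdot\mid w)$, and set $K'=\kappa(w,U)$. This is a regular design. The laws of $(w,K')$ and $(w^\sigma,K^\sigma)$ differ by at most $\operatorname{TV}(\pi,\pi_\sigma)$. Take $L$ large and then $\sigma$ small. Step 3, Lemma 1(b) and the boundedness of the objective give the result. ∎

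### 2. Proof of Proposition 1

We use the following theorem from [8]. Suppose that $N\ge3$ parties follow a protocol and have pairwise private channels. They can evaluate any function on a finite domain, with a separate output for each party, using finitely many bits. Given all inputs, the law of what any single party sees depends only on its own input and output.

In a 2-connected graph, any two non-adjacent agents are joined by two paths with no common interior agent. As in [19], a message is sent as two uniformly distributed shares, one along each path, whose bitwise sum is the message. Each relay sees at most one share. This provides the required private channels.

Let each agent $k$ draw an independent seed $\omega_k$, uniform on $[0,1)$. Generate all the center's randomness from $\sum_k\omega_k \bmod 1$. This sum is uniform and independent of each single $\omega_k$.

Round the entries of the messages $(G_j,z_j)$ to multiples of $j^{-6}$. Rounding is post-processing, so it preserves Theorem 3(a). With ideal messages, it changes $G_j$ by $O(j^{-6})$ and $\bar z_j$ by $O(j^{-6}\log j)$. The limit (18) is therefore unchanged.

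The rounded messages at time $n_j$ form a countably valued measurable function of the seeds and the data so far. Fix $\gamma>0$. Outside an event of probability $\gamma2^{-j}$, this function agrees with a finite-valued function of finitely many binary digits of those inputs. The agents evaluate the latter function by the protocol of [8], with fresh randomness for each $j$.

With probability at least $1-\gamma$, all outputs agree with the rounded messages of the center. Agent $\ell$'s whole view can be simulated from its own data, its outputs, the seed $\omega_\ell$ and independent randomness. The seed $\omega_\ell$ is independent of the tasks, the data and the center's randomness. Thus Theorem 3(a) holds with an additional error of at most $\gamma$. By (19), the effect on Theorem 3(b) also vanishes as $\gamma\to0$. ∎
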